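# Random delays and the limits of variance reduction by antithetic integral control at large set-points

Claude

*Autonomous unpublished manuscript*

## Abstract

Briat, Gupta and Khammash [1] used a moment closure to study gene expression under antithetic integral control. Their formula predicts that integral action raises the protein variance, and that added negative feedback can lower the Fano factor only to $\gamma_p/(\gamma_p+\gamma_r)$, where $\gamma_p$ and $\gamma_r$ are the protein and mRNA degradation rates. We prove that both predictions fail at large set-points if a small fraction of the proteins matures after a suitably distributed random time.

Let $\theta$ be the measurement rate and $\rho=\gamma_p/(\gamma_p+\min\{\theta,\gamma_r\})$. For small $\rho$ and bounded burst size, the unmodified integral controller then achieves an exact stationary Fano factor $O(\rho^{1/4})$. We prove a matching large-set-point lower bound for every stable first-order network whose controlled species is an end product, provided that the integral gain is below the first instability. With an ON/OFF feedback whose threshold is slightly shifted, the Fano factor can be made arbitrarily small for any fixed rates. Finally, for the approximate formula only, we show that without the gain restriction the optimal order is $\theta^{-1/2}$ for every such network that is minimum-phase.

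## Author summary

The antithetic controller holds the average abundance of a molecule at a prescribed value, and it is generally thought to add noise in doing so. Delays are also usually regarded as harmful. We show that the two together can suppress noise in abundant molecules. A strong integral action makes the circuit ring at a definite frequency, and a few molecules arriving late with the right timing damp this ringing. We also determine how much noise can be removed this way by a circuit that stays stable when its gain is turned down.

## Introduction

The antithetic integral controller [2] gives perfect adaptation of the mean in stochastic reaction networks. Its effect on the variance was studied in [1] through an approximate Lyapunov equation. For gene expression, that equation puts the Fano factor above its constitutive value when integral action is used alone. With negative feedback of any strength, it keeps the Fano factor above $\gamma_p/(\gamma_p+\gamma_r)$.

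Later work supports the view that the standard motif adds noise. Kell, Ripsman and Hilfinger [3] quantified the increase. Tkačik, Gagrani and Khammash [4] observed it across a large numerical survey of a two-stage network. The remedies known to us change the controller: they give up exact adaptation [3], actuate through the sensing species [3,5], or add proportional and derivative actions [1,6]. For general feedback, the bound of Lestas, Vinnicombe and Paulsson [7] allows the Fano factor to decay at best as the inverse square root of the signalling rate.

Here we ask how small the variance can be with the controllers of [1]. To our knowledge, we give the first proof that the unmodified motif can bring the stationary variance arbitrarily far below the Poisson level. We also find the optimal rate, a fourth root, for gains below the first instability.

Several ideas are borrowed. Phase-type delays were combined with antithetic control by Briat and Khammash [8]. It is classical that delayed feedback can damp an oscillator [9], and our example resembles a tuned vibration absorber. Chains of integrators were stabilized in [10] by delayed terms with weights of both signs, whereas a random delay provides only nonnegative weights. Our Lyapunov functions are of Lur'e–Popov type, and we pass to stationary limits through moment bounds, as is done in queueing theory [11].

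### Reaction networks

We consider mass-action networks with species $X_1,\dots,X_d$ in which every reaction has exactly one reactant molecule. Reaction $j$ has propensity $\lambda_j$ and stoichiometric vector $\zeta_j$, and we write $\sum_j\lambda_j(x)\zeta_j=Ax$. The actuated species is $X_1$ and the controlled species is $X_\ell$, with $\ell\ne1$. We assume throughout that:

- $A$ is Hurwitz;
- every species can lead to $X_\ell$ through a sequence of reactions;
- $X_\ell$ is an *end product*, meaning that it is a reactant only in its own degradation, which has rate $\gamma$.

We set
$$
\gamma_1=-A_{11},\qquad G(s)=e_\ell^T(sI-A)^{-1}e_1,\qquad g=G(0)>0,\qquad x^*=-A^{-1}e_1/g .
$$

### Antithetic integral control and negative feedback

The controller is
$$
\emptyset\xrightarrow{\mu}Z_1,\qquad \emptyset\xrightarrow{\theta X_\ell}Z_2,\qquad Z_1+Z_2\xrightarrow{\eta}\emptyset,\qquad \emptyset\xrightarrow{kZ_1+F(X_\ell)}X_1 .
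$$
Its set-point is $n=\mu/\theta$, and the negative feedback is
$$
F(x)=\beta\max\{0,(1+a)n-x\},\qquad \beta\ge0,\quad a>0,\quad \beta a<1/g .
$$
For $\beta=0$ this is the unmodified motif. For $\beta>0$ it is the ON/OFF feedback of [1], with the threshold moved from $n$ to $(1+a)n$. We put $z^*=(1/g-\beta a)/k$.

Let $\mathcal F_n=\operatorname{Var}_\pi(X_\ell)/n$ be the exact stationary Fano factor, with $\mathcal F_n=\infty$ if there is no stationary distribution $\pi$. The limit $n\to\infty$ always means $\mu\to\infty$ with the network and $k,\theta,\eta,\beta,a$ fixed.

### The approximate variance formula

After division by $n$, the Lyapunov equation of [1] is $R\Sigma+\Sigma R^T+Q=0$, where
$$
R=\begin{bmatrix}A-\beta e_1e_\ell^T&ke_1\\-\theta e_\ell^T&0\end{bmatrix},\qquad
Q=\begin{bmatrix}e_1e_1^T/g+\sum_j\lambda_j(x^*)\zeta_j\zeta_j^T&0\\0&2\theta\end{bmatrix}.
$$
When $R$ is Hurwitz, the predicted Fano factor is $\Sigma_{\ell\ell}$. Define
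$$
L=(\beta+k\theta/s)G,\qquad S=1/(1+L),\qquad T=1-S,
$$
so that $\det(sI-R)=\det(sI-A)\,s(1+L(s))$. Let $n\Phi(\omega)$ be the spectral density of $X_\ell$ when $X_1$ is produced at the constant rate $n/g$. Parseval's identity gives
$$
\Sigma_{\ell\ell}=\frac1{2\pi}\int_{\mathbb R}|S(i\omega)|^2\Big(\Phi(\omega)+\frac{2\theta k^2|G(i\omega)|^2}{\omega^2}\Big)d\omega. \tag{1}
$$
For $\beta=0$ the integrand is $|S|^2\Phi+2|T|^2/\theta$. Each reaction contributes a nonnegative term to $\Phi$, and the degradation of $X_\ell$ alone gives
$$
\Phi(\omega)\ge\gamma/(\omega^2+\gamma^2). \tag{2}
$$

### Gene expression with a random maturation time

A *phase-type* time $\tau$ is the absorption time of a finite Markov chain, and it may have an atom at zero. A delay of this kind is realized by conversion reactions between intermediate species [8].

In our examples, mRNA $X_1$ degrades at rate $\gamma_r$ and is translated at rate $k_p$. Each translation product becomes a mature protein $X_2$ after an independent copy of $\tau$. Only mature proteins degrade, at rate $\gamma_p$. This network satisfies our assumptions with $\ell=2$, $\gamma=\gamma_p$ and $\gamma_1=\gamma_r$. With $D(s)=\mathbb Ee^{-s\tau}$,
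$$
G(s)=\frac{k_pD(s)}{(s+\gamma_r)(s+\gamma_p)},\qquad
\Phi(\omega)=\frac{2\gamma_p}{\omega^2+\gamma_p^2}\Big(1+\frac{k_p\gamma_r|D(i\omega)|^2}{\omega^2+\gamma_r^2}\Big). \tag{3}
$$
The formula for $\Phi$ follows by conditioning on the mRNA path, given which mature proteins appear as a Poisson process. In particular, the constitutive Fano factor is at least one for every $\tau$.

## Results

All proofs are in the Supplementary information.

### Validity of the approximate formula at large set-points

Let $\varphi(z)=\max\{z,-z^*\}$ and consider the deterministic system
$$
\dot\xi=A\xi+e_1\big(k\varphi(z)-\beta\min\{\xi_\ell,a\}\big),\qquad \dot z=-\theta\xi_\ell. \tag{4}
$$
We say that *condition (L)* holds if there are $c>0$ and a radially unbounded function $V(\xi,z)$, with Lipschitz gradient and $V(0)=0$, such that
$$
V\ge c\big(|\xi|^2+\varphi(z)^2\big),\qquad \dot V\le-c\big(|\xi|^2+\varphi(z)^2\big)\ \text{ along (4)}.
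$$

**Result 1.** *Let $\eta>0$ be arbitrary.*

*(a) If $\beta=0$ and $R$ is Hurwitz, then $\liminf_{n\to\infty}\mathcal F_n\ge\Sigma_{\ell\ell}$.*

*(b) If (L) holds, then $R$ is Hurwitz, the closed loop is ergodic with $\mathbb E_\pi X_\ell=n$ for all large $n$, and $\mathcal F_n\to\Sigma_{\ell\ell}$.*

This is what allows the next three results to concern the exact Markov chain, with no moment closure.

### A lower bound for gains below the first instability

Take $\beta=0$. We say that $k$ is *below the first instability* if $R$ is Hurwitz for every integral gain in $(0,k]$.

**Result 2.** *There is an absolute constant $c>0$ such that, for every network satisfying our assumptions, $\beta=0$, all $\theta,\eta>0$ and every $k$ below the first instability,*
$$
\liminf_{n\to\infty}\mathcal F_n\ \ge\ \Sigma_{\ell\ell}\ \ge\ c\rho^{1/4},\qquad \rho=\frac{\gamma}{\gamma+\min\{\theta,\gamma_1\}} .
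$$

The constant does not depend on the number of species, the topology or the rates.

### Example - Gene expression with integral action alone

Measure time in protein lifetimes, so that $\gamma_p=1$. For a large frequency $\Omega$, let $\tau$ have law proportional to
$$
\delta_0(dt)+\tfrac14\big(e^{-\varepsilon t}-e^{-2\varepsilon t}\sin\Omega t\big)\,dt,\qquad \varepsilon=\sqrt\Omega . \tag{5}
$$
We tune $k$ so that the loop resonates at $\Omega$. The sinusoidal term then raises the damping rate from order $1$ to order $\sqrt\Omega$. The exponential term keeps the density positive and is too weak to destroy global stability.

**Result 3.** *There are absolute constants $\rho_0,C>0$ with the following property. Let $k_p,\gamma_r,\gamma_p,\theta>0$ satisfy $\rho\le\rho_0$. Then there are a phase-type maturation time with $\mathbb P(\tau>0)\le C\rho^{1/4}$ and a gain $k$ below the first instability such that, for $\beta=0$ and every $\eta>0$, the closed loop is ergodic for all large $n$ and*
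$$
\lim_{n\to\infty}\mathcal F_n\le C\,(1+k_p/\gamma_r)\,\rho^{1/4}.
$$

For bounded burst size $k_p/\gamma_r$, Results 2 and 3 match up to a constant. When $\theta\ge\gamma_r$, the number $\rho$ equals the limit found in [1] for infinitely strong negative feedback. In this regime, the optimum for integral action alone is of the order of the fourth root of that limit.

### Example - Gene expression with ON/OFF negative feedback

The same maturation law removes the limit of [1] altogether when negative feedback is present.

**Result 4.** *Fix any $k_p,\gamma_r,\gamma_p,\theta,\eta,\delta>0$. There are a phase-type maturation time with $\mathbb P(\tau>0)<\delta$, gains $k,\beta>0$ and a threshold shift $a\in(0,\delta)$ such that, for all large $n$, the closed loop is ergodic, $\mathbb E_\pi X_2=n$ and $\mathcal F_n<\delta$.*

### The approximate formula beyond the first instability

Now fix a network and take $\beta=0$. Allow the product of the actuation reaction to pass through an arbitrary lossless conversion network before it becomes $X_1$. Let $\Sigma^*(\theta)$ be the infimum of $\Sigma_{\ell\ell}$ over all such delays and all gains that make $R$ Hurwitz.

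**Result 5.** *If $G$ has no zero in $\operatorname{Re}s\ge0$, then $c\,\theta^{-1/2}\le\Sigma^*(\theta)\le C\theta^{-1/2}$ for all large $\theta$, with $c,C>0$ depending on the network. If $G$ has a zero in $\operatorname{Re}s>0$, then $\inf_\theta\Sigma^*(\theta)>0$.*

At the level of the formula of [1], a random delay therefore reaches the order of the limit in [7]. This applies to both unimolecular examples of [1]. It also shows that the bound on $\Sigma_{\ell\ell}$ in Result 2 is false without the restriction on the gain.

## Discussion

The table summarizes the best Fano factors for gene expression. The entry $\rho^{1/4}$ assumes small $\rho$ and bounded burst size.

| Controller | No delay, formula of [1] | Best random delay |
|---|---|---|
| Integral, below the first instability | above $1$ | order $\rho^{1/4}$ (exact, $n\to\infty$) |
| Integral with ON/OFF feedback | $\gamma_p/(\gamma_p+\gamma_r)$ | infimum $0$ (exact, $n\to\infty$, shifted threshold) |
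| Integral, any stabilizing gain | above $1$ | order $\theta^{-1/2}$ as $\theta\to\infty$ (formula only) |

Variance amplification is thus not intrinsic to the antithetic motif. It depends on the timing of the controlled network, and an arbitrarily small fraction of late molecules can reverse it.

The constructions establish limits and are not practical designs. The number of intermediate species is unrestricted, the gains are tuned to the delay, and the constants and the required set-points are not optimized. Since $\eta$ is fixed as $n$ grows, the regime of slow annihilation, $\eta\propto1/n$, is not covered.

We do not claim the upper bound of Result 5 for the exact variance. By Result 2, the loops that attain it for large $\theta$ are unstable at some lower gain. The constraint $Z_1\ge0$ lowers the effective gain during large excursions and might sustain oscillations. Whether the exact variance can beat the fourth-root law in that regime is left open.

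## Supplementary information

The letters $c,C$ denote positive constants that may change from line to line. We use three standard facts.

- **Phase-type laws [12].** A law with a continuous positive density on $(0,\infty)$, possibly with an atom at $0$, is phase-type if its Laplace transform is rational with a unique pole of maximal real part.
- **Drift criterion [13].** Consider a nonexplosive countable Markov chain with generator $\mathbb A$ and a state reachable from all others. Suppose that $\mathbb AU\le b-f$, where $U,f\ge0$, $U$ has finite sublevel sets, and $f\ge b+1$ outside a finite set. Then the chain is ergodic and $\mathbb E_\pi f\le b$.
- **Strict KYP lemma [14].** Let $A$ be Hurwitz and let $\mathcal Q(\xi,u)$ be a real quadratic form. Suppose that its Hermitian extension is negative at $((i\omega I-A)^{-1}e_1,1)$ for all $\omega\in\mathbb R\cup\{\infty\}$. Then $2\xi^TP(A\xi+e_1u)+\mathcal Q(\xi,u)$ is negative definite for some symmetric $P$. If $\mathcal Q(\xi,0)=0$, then $A^TP+PA\prec0$, so $P\succ0$.

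### Proof of Result 1

Constants here are independent of $n$. Put
$$
Z=Z_1-Z_2,\qquad M=\min\{Z_1,Z_2\},\qquad y=(X-nx^*,\,Z^+-nz^*).
$$
Then $Z_1=Z^++M$, and both $M^2$ and $MZ^-$ are at most $Z_1Z_2$. Annihilation does not change $y$.

The chain is nonexplosive, because the reactions that create molecules have at most linear rates. Every state leads to the empty state: produce one $X_\ell$, equalize $Z_1$ and $Z_2$, annihilate them, and let the network die out. So there is at most one stationary distribution.

Upcrossings and downcrossings of any level alternate. At stationarity, each species therefore has equal mean production and consumption fluxes, possibly infinite. For $Z_1$ and $Z_2$ this gives the known identities [1,2]
$$
\mathbb E[Z_1Z_2]=\mu/\eta,\qquad \mathbb EX_\ell=n. \tag{6}
$$

**A Gaussian limit.** We first show that if $R$ is Hurwitz and $\mathbb E|y|^2\le Cn$ along a sequence $n\to\infty$, then $y/\sqrt n\Rightarrow N(0,\Sigma)$.

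Write $\mathbb Ay=Ry+r$. The $X$-part of $r$ is $e_1\big(kM+\beta(y_\ell-an)^+\big)$. Its last component is $O(n+|y|)$ and vanishes unless $Z\le0$, in which case $|y|\ge nz^*$. Hence $|r|\le C(M+|y|^2/n)$. By (6) and Chebyshev's inequality,
$$
\mathbb EM\le\frac{2\,\mathbb E[Z_1Z_2]}{nz^*}+\|M\|_2\,\mathbb P(Z<nz^*/2)^{1/2}\le C,
$$
so $\mathbb E|r|\le C$.

The jumps of $y$ are bounded and occur at mean rate $O(n)$. Their covariance rate, divided by $n$, tends to $Q$ in $L^1$. Expand the stationarity identity $\mathbb E\,\mathbb Ae^{iv^Ty/\sqrt n}=0$ to second order. The characteristic function $\psi$ of any subsequential limit of $y/\sqrt n$ then satisfies
$$
(R^Tv)\cdot\nabla\psi(v)=\tfrac12v^TQv\,\psi(v).
$$
Integrating along $t\mapsto e^{R^Tt}v$ gives $\psi(v)=e^{-v^T\Sigma v/2}$, as required.

**Part (a).** We may pass to a sequence along which $\mathcal F_n$ is bounded and tends to its lower limit. Flux balance, applied upstream from $X_\ell$, shows that all $X_i$ and $Z_1$ have finite means. It then gives $\mathbb EX=nx^*$ and $\mathbb EZ_1=nz^*$.

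Write $O_2$ for bounds in $L^2$. For the stationary process, variation of constants gives
$$
X(0)=k\int_0^\infty e^{At}e_1Z_1(-t)\,dt+O_2(\sqrt n),
$$
because the martingale term has jumps of mean rate $O(n)$. Also
$$
\|Z(0)-Z(-t)\|_2\le\theta t\sqrt{n\mathcal F_n}+\sqrt{2\mu t},\qquad \|M\|_2\le\sqrt{\mu/\eta}.
$$
Thus $\|Z_1(0)-Z_1(-t)\|_2\le C(1+t)\sqrt n$, and so $X=kgx^*Z_1+O_2(\sqrt n)$. Coordinate $\ell$ yields $Z_1=nz^*+O_2(\sqrt n)$, and hence $\mathbb E|y|^2\le Cn$. The Gaussian limit and Fatou's lemma prove (a).

**Part (b).** Near the origin, (4) is linear with matrix $R$, and $V$ is a strict Lyapunov function. So $R$ is Hurwitz.

Let $V_n=n^2V(X/n-x^*,Z/n-z^*)$. Since $V$ is nonnegative, vanishes at $0$ and has Lipschitz gradient,
$$
|\nabla V_n|\le C(|y|+Z^-),\qquad |\nabla V_n|^2\le CV_n .
$$
The drift of $(X,Z)$ is the rescaled field (4) plus $kMe_1$. The reactions other than annihilation have total rate at most $C(n+|y|+M)$. Taylor's formula gives
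$$
\mathbb AV_n\le-c|y|^2+CM(|y|+Z^-)+C(n+|y|+M)\le-\tfrac c2|y|^2+CZ_1Z_2+Cn .
$$
Moreover, $\mathbb AM\le\mu+\theta X_\ell-\eta Z_1Z_2$. Set
$$
H=|y|^2+Z_1Z_2,\qquad U=n+V_n+C_0M,
$$
with $C_0$ large. Then $\mathbb AU\le-cH+Cn$.

The squared jumps of $U$, weighted by their rates, sum to at most $CU(n+\sqrt H+H/n)$. For large $n$ it follows that $\mathbb AU^2\le U(Cn-cH)$.

For fixed $C'$ and large $n$, the inequality $H\le C'n$ forces $Z>0$. The set $\{H\le C'n\}$ is therefore finite, and $U=O(n)$ on it. Consequently
$$
\mathbb AU^2\le Cn^2-cUH .
$$
The drift criterion gives ergodicity and $\mathbb E|y|^4\le C\,\mathbb E[UH]\le Cn^2$. The Gaussian limit applies, and $|y|^2/n$ is uniformly integrable. This proves (b). ∎

### Proof of Result 2

By Result 1(a), it suffices to bound $\Sigma_{\ell\ell}$. Rescale time so that $\gamma=1$. All constants in this proof are absolute.

Every stable strictly proper $f$ satisfies $\frac1{2\pi}\int|f(i\omega)|^2d\omega\ge2\operatorname{Re}s_0\,|f(s_0)|^2$ for $\operatorname{Re}s_0>0$, by Cauchy–Schwarz. With (1) and (2), this gives
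$$
\Sigma_{\ell\ell}\ge2\operatorname{Re}s_0\Big(\frac{|S(s_0)|^2}{|s_0+1|^2}+\frac2\theta|T(s_0)|^2\Big). \tag{7}
$$
We will find a point $s_0$ at which $S$ is large.

Put $N(s)=k\theta(s+1)G(s)$, so that $L=N/(s(s+1))$, and let $G_j=e_\ell^T(sI-A)^{-1}e_j$. The off-diagonal entries of $A$ are nonnegative and $A_{\ell\ell}=-1$, so $e^t(e^{At})_{\ell j}$ is nondecreasing. Hence $(s+1)G_j$ is the Laplace transform of a nonnegative measure. The same holds for $N$ and for $(s+\gamma_1)N$, because $(s+\gamma_1)G=\sum_{j\ne1}A_{j1}G_j$.

Let $\Omega>0$ be the unique solution of $N(\Omega)=\Omega^2$, and let $\Omega_0$ be a large absolute constant. If $\Omega\le\Omega_0$, then $0<L(\Omega_0)\le1$, and (7) at $s_0=\Omega_0$ gives $\Sigma_{\ell\ell}\ge c\ge c\rho^{1/4}$. Assume from now on that $\Omega>\Omega_0$, and write
$$
B(s)=s^2(1+L(s))=s^2+\Omega^2+\Delta(s),\qquad \Delta(s)=\frac{sN(s)}{s+1}-\Omega^2 .
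$$

**Step 1: a phase constraint.** Stability at all lower gains implies that $1+tL$ has no zero in $\operatorname{Re}s>0$ for $0<t\le1$. So $1+L$ omits $(-\infty,0]$ there, and
$$
h(s)=2\operatorname{Arg}s+\operatorname{Arg}(1+L(s))
$$
is a bounded harmonic branch of $\arg B$. It vanishes on the positive real axis and has nonnegative lower limits on the positive imaginary axis. The maximum principle for bounded harmonic functions gives $h\ge0$ in the first quadrant.

By the Cauchy–Riemann equations, $B$ is nondecreasing on $(0,\infty)$. Since $B(\Omega)\le2\Omega^2$ and $B(1)\ge N(1)/2$,
$$
B(\sigma)\le2\Omega^2\quad(0<\sigma\le\Omega),\qquad |N(s)|\le4\Omega^2\quad(\operatorname{Re}s\ge1). \tag{8}
$$

**Step 2: from the real axis to the half-plane.** Define
$$
K=1+\max_{1\le\sigma\le\Omega}\sigma^2|N'(\sigma)|/\Omega^2 .
$$
Let $|s|\le2\Omega$ and $x=\operatorname{Re}s\in[1,\Omega/2]$. For $t\ge0$,
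$$
|e^{-st}-e^{-\Omega t}|\le e^{-xt}\min\{2,3\Omega t\}\le C(e^{-xt}-e^{-\Omega t}).
$$
Integrating against the measure of $N$ gives $|N(s)-\Omega^2|\le C(N(x)-N(\Omega))\le CK\Omega^2/x$. With (8),
$$
|\Delta(s)|\le CK\Omega^2/x. \tag{9}
$$

**Step 3: $K$ is bounded.** Consider $v=h-\operatorname{Arg}(s^2+\Omega^2)$ on the part of the first quadrant where $|s|<\Omega/2$. It is bounded and harmonic, vanishes on the real side, and has nonnegative lower limits on the imaginary side.

On the arc, $v\ge-\pi/6$, and $v$ is a value of $\arg(1+\Delta/(s^2+\Omega^2))$. It follows that $v\ge-CK/x$ there. Indeed, if $K/x$ is small, then (9) bounds the principal value by $CK/x$, and $v\ge-\pi/6$ excludes the lower values. Otherwise $v\ge-\pi/6$ is already enough.

The map $p=4s^2/\Omega^2$ sends this region onto the upper half of the unit disc. By reflection, the Poisson kernel of the half-disc at the boundary point $e^{i\alpha}$ is at most $C\operatorname{Im}p\,\sin\alpha$ when $|p|\le1/4$. At that boundary point $x=(\Omega/2)\cos(\alpha/2)$, so $\sin\alpha/x\le4/\Omega$. Therefore
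$$
v(s)\ge-CK\operatorname{Im}(s^2)/\Omega^3\qquad(|s|\le\Omega/4).
$$
Taking the normal derivative at a real point $\sigma\in[1,\Omega/4]$ yields
$$
\frac1{B(\sigma)}\Big(\Delta'(\sigma)-\frac{2\sigma\Delta(\sigma)}{\sigma^2+\Omega^2}\Big)\ge-\frac{CK\sigma}{\Omega^3}.
$$
Since $N(\sigma)\ge\Omega^2$, we have $\Delta(\sigma)\ge-\Omega^2/(\sigma+1)$. By (8), then, $\Delta'(\sigma)\ge-2-CK\sigma/\Omega$. Substituting $\Delta'=\sigma N'/(\sigma+1)+N/(\sigma+1)^2$ and using (8) again,
$$
\sigma^2|N'(\sigma)|/\Omega^2\le C_1\big(1+K(\sigma/\Omega)^3\big)\qquad(1\le\sigma\le\Omega/4). \tag{10}
$$
Let $\kappa=\min\{1/4,1/(2C_1)\}$ and take $\Omega_0\ge1/\kappa$. On $[1,\kappa\Omega]$ we use (10) directly. On $[\kappa\Omega,\Omega]$ we use the monotonicity of $|N'|$:
$$
\sigma^2|N'(\sigma)|/\Omega^2\le|N'(\kappa\Omega)|\le C_1\kappa^{-2}+C_1\kappa K .
$$
Together these give $K\le1+C_1\kappa^{-2}+K/2$, so $K\le C$.

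**Step 4: the resonance.** At $s_0=\sqrt\Omega+i\Omega$, (9) gives $|B(s_0)|\le C\Omega^{3/2}$. Hence $|S(s_0)|=|s_0|^2/|B(s_0)|\ge c\sqrt\Omega$. The same bound holds for $T=1-S$ once $\Omega_0$ is large. By (7),
$$
\Sigma_{\ell\ell}\ge c\big(\Omega^{-1/2}+\Omega^{3/2}/\theta\big)\ge c\,\theta^{-1/4}.
$$
Finally, $(\sigma+\gamma_1)N(\sigma)$ is nonincreasing, so $\Omega^2/(\Omega+\gamma_1)\le|N'(\Omega)|\le K$. For $\Omega_0$ large this forces $\Omega^2\le C\gamma_1$. Thus also $\Sigma_{\ell\ell}\ge c\,\Omega^{-1/2}\ge c\gamma_1^{-1/4}$. The two bounds together give $\Sigma_{\ell\ell}\ge c\rho^{1/4}$. ∎

### Estimates for the maturation law

Take $\gamma_p=1$ and $\Omega$ large. The measure (5) has transform
$$
D_0(s)=1+\frac14\Big(\frac1{s+\varepsilon}-\frac{\Omega}{(s+2\varepsilon)^2+\Omega^2}\Big).
$$
By [12], $D=D_0/D_0(0)$ is the transform of a phase-type time, and $\mathbb P(\tau>0)\le1/(4\varepsilon)$. On the imaginary axis, $|D_0-1|\le3/(8\varepsilon)$ and
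$$
\omega\operatorname{Im}D_0(i\omega)=-\frac{\omega^2}{4(\omega^2+\varepsilon^2)}+\frac{\varepsilon\Omega\omega^2}{(4\varepsilon^2+(\omega-\Omega)^2)(4\varepsilon^2+(\omega+\Omega)^2)}. \tag{11}
$$
Put $J(s)=D_0(s)/(s+1)$. Dropping the last term of (11), we obtain
$$
\operatorname{Re}J(i\omega)\ge\frac1{2(1+\omega^2)},\qquad \frac{\operatorname{Im}J(i\omega)}{\omega}\ge-\frac2{1+\omega^2},\qquad |\omega J(i\omega)|\le2. \tag{12}
$$

**Lemma A.** *Let $\Pi$ be a real polynomial with $|\Pi(i\omega)|\ge\omega^2$ for all $\omega$. Suppose that, for $|\omega|\le2\Omega$,*
$$
|\Pi(i\omega)+\omega^2|\le\varepsilon\Omega/100,\qquad |\Pi(i\omega)|\le3\Omega\,|1+i\omega| .
$$
*If $L=\Omega^2D_0/\Pi$ and $\Omega$ is large, then, with an absolute constant $C$,*
$$
\int_{\mathbb R}\frac{|S(i\omega)|^2}{1+\omega^2}\,d\omega\le C\Omega^{-1/2},\qquad \int_{\mathbb R}|T(i\omega)|^2d\omega\le C\Omega^{3/2}.
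$$

*Proof.* By symmetry take $\omega\ge0$. For $\omega\ge2\Omega$ we have $|L|\le2\Omega^2/\omega^2\le1/2$. This range contributes $O(1/\Omega)$ to the first integral and $O(\Omega)$ to the second.

For $\omega\le2\Omega$, put $\chi=\Pi+\Omega^2D_0$. If $|\omega-\Omega|\ge\varepsilon$, then
$$
|\chi|\ge\Omega|\omega-\Omega|-\big(\tfrac38+\tfrac1{100}\big)\varepsilon\Omega\ge\tfrac12\Omega|\omega-\Omega| .
$$
If $|\omega-\Omega|\le\varepsilon$, then (11) is at least $(1/20-o(1))\varepsilon$, so $\operatorname{Im}\chi\ge(\frac1{40}-\frac1{100})\varepsilon\Omega$.

In both cases $|\chi|\ge c\,\Omega(\varepsilon+|\omega-\Omega|)$. Since $S=\Pi/\chi$ and $T=\Omega^2D_0/\chi$, both $|S|/|1+i\omega|$ and $|T|/\Omega$ are at most $C/(\varepsilon+|\omega-\Omega|)$. Squaring and integrating finishes the proof. ∎

### Proof of Result 3

Take $\gamma_p=1$ and choose
$$
\Omega^2=\min\{\theta,\gamma_r\}/16,\qquad k\theta=\Omega^2D_0(0)\gamma_r/k_p .
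$$
Then $L=\Omega^2D_0/\Pi$ with $\Pi=s(s+1)(1+s/\gamma_r)$. For small $\rho_0$, Lemma A applies, because $|\Pi(i\omega)+\omega^2|\le3\Omega$ when $|\omega|\le2\Omega$.

We verify (L). With $q=4+1/\gamma_r$ and $s=i\omega\ne0$, (12) gives
$$
\operatorname{Re}[(1+qs)L]=\Omega^2\operatorname{Re}\Big[\frac Js+4J-\frac{4sJ}{s+\gamma_r}\Big]\ge-\frac{8\Omega^2}{\gamma_r}\ge-\frac12. \tag{13}
$$
Let $p^T=-e_\ell^TA^{-1}$, $w=z-\theta p^T\xi$ and $u=k\varphi(z)$. Along (4), $\dot w=-\theta gu$. Consider
$$
V=\xi^TP\xi+\frac{kw^2}{2\theta g}+qk^2\int_0^z\varphi .
$$
Since $kzu\ge u^2$,
$$
\dot V\le2\xi^TP(A\xi+e_1u)+k\theta u\,(p^T\xi-q\xi_\ell)-u^2 .
$$
We have $p^T(sI-A)^{-1}e_1=(g-G(s))/s$. At frequency $\omega$, the last two terms therefore take the value $-\operatorname{Re}[(1+qs)L]-1\le-1/2$. This bound extends to $\omega=0$ and $\omega=\infty$ by continuity.

The KYP lemma supplies $P\succ0$ with $\dot V\le-c(|\xi|^2+u^2)$. Since $V\ge c(|\xi|^2+z^2)$, condition (L) holds. The bound $-1/2$ in (13) persists when $k$ is decreased, so the same argument shows that $k$ is below the first instability.

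By (3), $\Phi\le2(1+k_p/\gamma_r)/(1+\omega^2)$. Result 1(b), formula (1) and Lemma A now give
$$
\lim_{n\to\infty}\mathcal F_n\le C(1+k_p/\gamma_r)\,\Omega^{-1/2}+C\Omega^{3/2}/\theta\le C(1+k_p/\gamma_r)\,\rho^{1/4}.\qquad∎
$$

### Proof of Result 4

Take $\gamma_p=1$. We choose $\Omega$, $k$ and $a$, in that order.

**The proportional loop.** Put $\beta=\Omega^2D_0(0)/k_p$, so that $\beta G=\Omega^2D_0/\Pi$ with $\Pi=(s+1)(s+\gamma_r)$. Lemma A applies to this loop for large $\Omega$. Fix $\Omega$ so large that $\mathbb P(\tau>0)<\delta$, $1/(\beta g)<\delta$ and
$$
\frac1{2\pi}\int_{\mathbb R}\frac{\Phi(\omega)}{|1+\beta G(i\omega)|^2}\,d\omega<\frac\delta8. \tag{14}
$$
From now on, constants may depend on $\Omega$ and the fixed rates, but not on $k$ or $a$.

Let $u=-\beta\min\{\xi_\ell,a\}$, which satisfies $-u\xi_\ell\ge u^2/\beta$, and set
$$
V_1=\xi^TP\xi+\beta\int_0^{\xi_\ell}\min\{v,a\}\,dv .
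$$
Along (4),
$$
\dot V_1\le2\xi^TP(A\xi+e_1u)-\big[u(e_\ell^TA\xi+\gamma_r\xi_\ell)+\gamma_ru^2/\beta\big]+2k\varphi(z)\,\xi^TPe_1 .
$$
At frequency $\omega$, the bracket takes the value $(\Omega^2\operatorname{Re}J+\gamma_r)/\beta\ge\gamma_r/\beta$. The KYP lemma supplies $P\succ0$, independent of $k$ and $a$, such that
$$
\dot V_1\le-c|\xi|^2+Ck^2\varphi(z)^2 .
$$
Taking $k=0$ shows that $A_\beta=A-\beta e_1e_\ell^T$ is Hurwitz.

**The integrator.** Let $G_\beta=G/(1+\beta G)$, $g_\beta=G_\beta(0)>0$ and $w=z+\theta e_\ell^TA_\beta^{-1}\xi$. Then
$$
\dot w=-\theta g_\beta\big(k\varphi(z)+\beta(\xi_\ell-a)^+\big).
$$
We have
$$
\varphi(w)\varphi(z)\ge\tfrac12\varphi(z)^2-C|\xi|^2,\qquad -\varphi(w)\le z^*,\qquad (\xi_\ell-a)^+\le\xi_\ell^2/a .
$$
Hence $V=V_1+\int_0^w\varphi$ satisfies
$$
\dot V\le-\big(c-Ck-Cz^*/a\big)|\xi|^2-\big(\theta g_\beta k/2-Ck^2\big)\varphi(z)^2 .
$$
For any small $k$, choose $a<1/(\beta g)$ so close to $1/(\beta g)$ that $z^*/a$ is small. Both coefficients in parentheses are then positive. Also $\int_0^w\varphi\ge\varphi(w)^2/2$, and this integral tends to infinity with $|w|$. So (L) holds.

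**The variance.** For small $k$ and all real $\omega$,
$$
|i\omega+k\theta G_\beta(i\omega)|\ge\max\{|\omega|/2,\,ck\}.
$$
This is immediate when $|\omega|\ge2k\theta\sup|G_\beta|$. For smaller $\omega$, the left side equals $|i\omega+k\theta g_\beta|+O(k^2)$.

Now $S=(1+\beta G)^{-1}s/(s+k\theta G_\beta)$. By (14), the first term of (1) is less than $\delta/2$. The second term is at most $C\int k^2(\omega^2+k^2)^{-1}d\omega=O(k)$. Thus $\Sigma_{\ell\ell}<\delta$ for small $k$, and Result 1(b) applies. ∎

### Proof of Result 5

The main step is that a random delay can stabilize a chain of integrators of any length.

**Lemma B.** *For every $m\ge1$ there is a nonzero polynomial $b$, with nonnegative coefficients and $b(0)=0$, such that $\Psi(s)=b(1/(1+s))$ satisfies*
$$
|s^m+\Psi(s)|\ge c\,(1+|s|)^m\qquad(\operatorname{Re}s\ge0).
$$

*Proof.* Let $p(w)=m\sum_{j=1}^mw^j/j$. Then $e^{-p(w)}=(1-w)^m+O(w^{m+1})$. Splitting the remaining Taylor coefficients by sign, write
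$$
e^{-p}=(1-w)^m+h_+-h_- ,
$$
where $h_\pm$ are entire, are $O(w^{m+1})$, and have nonnegative coefficients. The entire function
$$
e^{-p}\exp(h_-e^{p})=(1-w)^m+h_++\sum_{j\ge2}\frac{h_-^{\,j}\,e^{(j-1)p}}{j!}
$$
has no zeros, and its coefficients of degree greater than $m$ are nonnegative.

A Taylor polynomial of sufficiently high degree therefore has no zero in $|w|\le1$. It has the form $(1-w)^m+w^mb(w)$, and $b\ne0$ because $w=1$ is not a zero. Substitute $w=1/(1+s)$ and multiply by $(1+s)^m$. ∎

**Upper bound.** Write $G(s)\sim g_\infty s^{1-m}$ at infinity, where $g_\infty>0$, and put $\Pi=g_\infty s/G$. Since $G$ has no zero in $\operatorname{Re}s\ge0$, on that half-plane
$$
|\Pi(s)-s^m|\le C(1+|s|)^{m-1},\qquad |\Pi(s)|\le C|s|(1+|s|)^{m-1}.
$$
Use the delay with transform $\Psi(s/\Omega)/\Psi(0)$. It is a mixture of Erlang laws, realized by a conversion chain with early exits. Choose $k\theta=\Omega^m\Psi(0)/g_\infty$.

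For the enlarged network, $1+L=\chi/\Pi$ with $\chi=\Pi+\Omega^m\Psi(s/\Omega)$. By Lemma B, $|\chi|\ge c(|s|+\Omega)^m$ on $\operatorname{Re}s\ge0$ for large $\Omega$. So $s(1+L)=\chi G/g_\infty$ has no zero there, and $R$ is Hurwitz. Moreover,
$$
|S|\le\frac{C|s|}{|s|+\Omega},\qquad |T|\le\frac{C\Omega}{|s|+\Omega}.
$$
Independent delays map a stationary Poisson process to a Poisson process of the same rate. Hence $\Phi$ is unchanged, and $\Phi\le C/(1+\omega^2)$. Formula (1) gives $\Sigma_{\ell\ell}\le C(1/\Omega+\Omega/\theta)$, and we take $\Omega=\sqrt\theta$.

**Lower bounds.** Since $|S|^2+|T|^2\ge1/2$, the integrand of (1) is at least $\frac12\min\{\Phi,2/\theta\}$. Integrating over $[\sqrt\theta,2\sqrt\theta]$ and using (2) gives $\Sigma_{\ell\ell}\ge c\,\theta^{-1/2}$ for large $\theta$.

If $G(s_0)=0$ with $\operatorname{Re}s_0>0$, then $S(s_0)=1$ for every delay and gain. Inequality (7), in the original time units, gives $\Sigma_{\ell\ell}\ge2\gamma\operatorname{Re}s_0/|s_0+\gamma|^2$. ∎
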